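\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Local versus Global Smoothness\\ in the Optimization of Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far incremental methods can rely on the smoothness of
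a finite sum instead of the smoothness of its terms. Consider an average of $n$
convex $L$-smooth functions on $\R^d$ that is itself $L_f$-smooth and
$\mu$-strongly convex. We give a randomized method that reaches error $\epsilon$
with
$\tilde O\big((n+\sqrt{n\min\{L,\,dL_f,\,nL_f\}/\mu})\log(1/\epsilon)\big)$
oracle calls. Thus $L$ can be replaced by $dL_f$ for arbitrary convex terms. We
show that no randomized algorithm does better, up to logarithmic factors, for
every $d$ and $L$, whenever $L_f/\mu$ lies between a constant and $n$. The lower
bound holds in fixed dimension for arbitrarily small $\epsilon$, and its leading
term persists at constant accuracy when the terms are i.i.d. This answers a
question of Agarwal and Bottou. In this range, and for $d\le n$, global
smoothness alone guarantees convergence in polylogarithmically many passes
precisely when $n$ is at least about $dL_f/\mu$.
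\end{abstract}

\section{Introduction}

Training a model on $n$ examples often amounts to computing
\begin{equation}\label{eq:problem}
 x^*_f=\argmin_{x\in\R^d}f(x),\quad\text{with}\quad
 f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where each $f_i$ is convex and $f$ is $\mu$-strongly convex. Two smoothness
constants are attached to this problem. The \emph{global} constant $L_f$ bounds
the curvature of $f$, and the \emph{local} constant $L$ bounds that of each
$f_i$. Batch methods depend only on the first. Accelerated gradient descent
gains a digit of accuracy with $O(n\sqrt{L_f/\mu})$ component gradients
\citep{Nesterov}. Incremental methods \citep{SAG,SVRG} depend on the second, and
their accelerated versions need $O(n+\sqrt{nL/\mu})$ gradients per digit
\citep{LanZhou,Katyusha}. This saves a factor of up to $\sqrt n$ when $L$ is
close to $L_f$. But $L$ can be as large as $nL_f$, even on the real line, and
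then the saving disappears.

\citet{AB} drew attention to this difference. After proving a lower bound in
terms of $L$ for deterministic algorithms on $\ell_2$, they showed that the
choice of constants can change the ranking of methods for least squares in
$\R^d$. They then asked whether random data allow better bounds, and in
particular whether incremental methods can be made to depend on global
smoothness.

We show that the answer is decided by the dimension. For \emph{any} convex
terms, random or not, $L$ can be replaced by $dL_f$. The factor $d$ cannot be
reduced by more than logarithms, even when the terms are i.i.d. The constant
that governs the problem is therefore
\[
 \Leff=\min\{L,\;dL_f,\;nL_f\}.
\]

For quadratics, a factor $d$ is familiar. The local constants average to at most
the trace of the Hessian of $f$, so importance sampling applies
\citep{XiaoZhang,Katyusha,JST}. That argument fails for other convex functions,
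because different terms can be sharply curved at different places. Our algorithm
rests on two observations. Variance reduction only needs each term to lie below
a paraboloid tangent to it \emph{at the snapshot point}. Such paraboloids, with
average curvature $\tilde O(dL_f)$, always exist, and a few random function
values per term are enough to find them.

The randomized lower bounds closest to ours are those of \citet{WS}, whose
dimension grows with the problem parameters and the accuracy. Related bounds for
restricted classes of algorithms are due to \citet{LanZhou}, \citet{ArjSha},
\citet{Hannah} and \citet{HXZ}. These results do not identify the joint
dependence on $L_f$ and $d$. \citet{VLZ} adapt the sampling to the curvature
near the iterate, using the known form of the loss. The ``average smoothness''
studied by \citet{ZhouGu} is a mean-square condition on the individual
gradients, and is stronger than smoothness of the average.

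Our proofs borrow several ideas. The accelerated iteration and its analysis
follow \citet{Katyusha} and \citet{MiG}. The hard instance uses a randomly
rotated chain with insensitive links, as in \citet{WS}, and spreads the links
over the terms, as in \citet{HXZ} and \citet{CJJS}. Masking a chain by a
\emph{wall} is an idea of \citet{BJLLS} from parallel optimization, and
repeating an instance at shrinking scales goes back to \citet{NY}. What we add
is that a wall of curvature $1$, shared by all the terms, can conceal links of
curvature nearly $d$, and that the result can be repeated at all scales without
losing smoothness.

Section~\ref{sec:setup} states the results and Section~\ref{sec:ml} interprets
them for machine learning. Section~\ref{sec:proofs} contains the new arguments,
and Appendix~\ref{app:upper} completes the analysis of the algorithm.

\section{Setup and main results}\label{sec:setup}

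The norm is Euclidean, and $\Ball(x,r)$ is a closed ball. For a differentiable
convex function $g$ we write
\[
 D_g(y,x)=g(y)-g(x)-\ip{g'(x)}{y-x}.
\]
The function is $\beta$-smooth if $g'$ is $\beta$-Lipschitz, or equivalently if
$D_g(y,x)\le\frac\beta2\|y-x\|^2$ for all $x,y$. It is $\mu$-strongly convex if
$D_g(y,x)\ge\frac\mu2\|y-x\|^2$. The letters $c$ and $C$ denote positive
universal constants.

\begin{definition}
Let $\calF=\calF_n^{\mu,L_f,L}(\R^d)$ be the class of sums~\eqref{eq:problem} in
which every $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex and
$L_f$-smooth. The value $L=\infty$ is allowed, and then only requires the $f_i$
to be differentiable.
\end{definition}

\begin{definition}[IFO algorithm]
The incremental first-order oracle (IFO) of \citet{AB} answers a query $(i,x)$
with $(f_i(x),f_i'(x))$. An IFO algorithm knows the parameters of $\calF$, makes
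$K$ adaptive and possibly randomized queries, and outputs a point $x_K$. We
denote by $K^*(\epsilon)$ the least $K$ for which some algorithm achieves
$\|x_K-x^*_f\|\le\epsilon\|x^*_f\|$ with probability at least $3/4$ on every
member of $\calF$.
\end{definition}

No span condition is imposed on the queries. Throughout we assume $n\ge4$ and
$50\mu\le L_f\le L$, and we set
\[
 \kappa_f=\frac{L_f}{\mu},\qquad \Gamma=\sqrt{\frac{\Leff}{n\mu}}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge1$ and every $0<\epsilon\le(n\kappa_f)^{-C}$,
\[
 K^*(\epsilon)\;\ge\;c\,n\left(1+\frac{\min\{\Gamma,\sqrt d,n\}}{\sqrt{\log n}}\right)
 \frac{\log(1/\epsilon)}{\log(n\kappa_f)}.
\]
This remains true if each $f_i$ is required to be $\mu$-strongly convex.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $d\ge1$ and every $0<\epsilon<1$,
\[
 K^*(\epsilon)\;\le\;C\,n\,(1+\Gamma)\,\log^2(n\kappa_f)\,\log(\kappa_f/\epsilon).
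\]
\end{theorem}

If $\kappa_f\le n$, then $\Gamma^2\le\min\{d,n\}$, and the two bounds meet.

\begin{corollary}\label{cor:tight}
Suppose that $\kappa_f\le n$, or more generally that
$\Gamma\le\min\{\sqrt d,n\}$. Then for all $0<\epsilon\le(n\kappa_f)^{-C}$,
\[
 K^*(\epsilon)=\tilde\Theta\left(\left(n+\sqrt{\frac{n\,\min\{L,\,dL_f,\,nL_f\}}{\mu}}\right)
 \log\frac1\epsilon\right),
\]
where the tilde hides only powers of $\log(n\kappa_f)$.
\end{corollary}

Our last result shows that independence of the terms does not remove the
obstacle.

\begin{theorem}[Random data]\label{thm:iid}
Suppose that $\kappa_f\le n$ and $\Gamma\ge C\sqrt{\log n}$, and consider an IFO
algorithm with $K\le c\,n\Gamma/\log^{3/2}n$. There is a finitely supported
distribution on $\mu$-strongly convex $L$-smooth functions, with an $L_f$-smooth
mean, for which i.i.d.\ draws $f_1,\dots,f_n$ satisfy
\[
 \Pr[f\in\calF]\ge0.9\quad\text{and}\quad
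 \Pr\big[f\in\calF\text{ and }\|x_K-x^*_f\|>\|x^*_f\|/10\big]\ge0.45 .
\]
\end{theorem}

\paragraph{Comparison with batch methods:}
Take $L=\infty$ and $\kappa_f\le n$. For $d\ge n$, Corollary~\ref{cor:tight}
shows that accelerated gradient descent is optimal up to logarithms. For $d<n$
it is suboptimal by a factor of about $\min\{\sqrt{n/d},\sqrt{\kappa_f}\}$,
although nothing beyond convexity is known about the individual terms.

\paragraph{Comparison with incremental methods:}
When individual constants $L_i$ are available, the best bound we know is
$n+\sum_i\sqrt{L_i/(n\mu)}$ calls per digit \citep{JST}. All the $L_i$ can be of
order $nL_f$ at once, and this bound is then $n\sqrt{\kappa_f}$. For example,
with $d=\kappa_f=\sqrt n$, both this bound and the batch bound give $n^{1/4}$
passes per digit, whereas Theorem~\ref{thm:upper} gives polylogarithmically
many. Disclosing the $L_i$ would not circumvent Theorem~\ref{thm:lower}; see
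Remark~\ref{rem:equal}.

\paragraph{Is infinite dimension needed?}
\citet{AB} work in $\ell_2$ because conjugate gradients solve their quadratic
instances exactly in finite dimension. Our instances are not quadratic. With
$L=L_f\le n^3\mu$, Theorem~\ref{thm:lower} recovers their bound up to
logarithms, for randomized algorithms and for all small $\epsilon$, in any fixed
dimension $d\ge L/(n\mu)$.

\section{Consequences for optimization in machine learning}\label{sec:ml}

Following \citet{AB}, we compare methods by their \emph{batch complexity}, the
number of IFO calls divided by $n$. Table~\ref{tbl:compare} lists the relevant
bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Algorithm & Batch complexity & Smoothness used\\
\midrule
Accelerated gradient \citep{Nesterov} & $\sqrt{\kappa_f}$ & global\\[2pt]
Katyusha \citep{Katyusha} & $1+\sqrt{L/(n\mu)}$ & local\\[2pt]
Importance sampling \citep{JST} & $1+\frac1n\sum_i\sqrt{L_i/(n\mu)}$ & local\\[2pt]
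Theorem~\ref{thm:upper} & $1+\sqrt{d\kappa_f/n}$ & global\\
\bottomrule
\end{tabular}
\caption{Passes per digit of accuracy, omitting logarithmic factors.}
\label{tbl:compare}
\end{table}

For least squares with data on a sphere, the example treated by \citet{AB},
taking traces gives $L\le dL_f$. The last row then offers nothing new. The
situation changes for losses with a narrow kink, such as smoothed hinge or
quantile losses. For $\alpha>0$ define the one-sided Huber function
\begin{equation}\label{eq:huber}
 H_\alpha(u)=\max_{0\le s\le\alpha}\big(su-s^2/2\big).
\end{equation}
It is zero for $u\le0$, equals $u^2/2$ on $[0,\alpha]$, and is affine beyond
$\alpha$. The functions $nH_{1/n}(x-\frac{i-1}n)$, $i=1,\dots,n$, are smoothed
hinges with equally spaced thresholds. Each has smoothness constant $n$, yet
their average is $H_1(x)$, which is $1$-smooth. Fixed importance weights cannot
detect this, but weights measured at the current point can.

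Suppose now that only global smoothness is known, and that $\kappa_f\le n$.
There are three regimes.

\paragraph{Problems with $n\ge d\kappa_f$:}
A polylogarithmic number of passes per digit suffices. \citet{AB} reached a
similar conclusion for i.i.d.\ least squares with $n$ at least of order
$d\kappa_f^2$. Neither the quadratic loss nor the randomness of the data is
needed.

\paragraph{Problems with $d<n<d\kappa_f$:}
The optimal batch complexity is $\tilde\Theta(\sqrt{d\kappa_f/n})$. The
advantage over batch methods is the square root of the number of examples per
parameter.

\paragraph{High-dimensional settings ($d\ge n$):}
No method gains more than logarithmic factors over the batch approach.

\medskip
By Theorem~\ref{thm:iid}, the limits in the last two regimes also apply to
i.i.d.\ data. Particular distributions may be easier, but proving this requires
assumptions beyond independence and a well-conditioned population objective.

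\section{Proof of main results}\label{sec:proofs}

We begin with the two lemmas behind the algorithm. We then build a hard instance
for constant accuracy. It is a chain of $T$ links that can only be discovered in
order, and finding each link takes a constant fraction of a pass. Nesting copies
of this instance proves Theorem~\ref{thm:lower}, and assigning its links
independently proves Theorem~\ref{thm:iid}.

\subsection{Measuring smoothness at one point}

Write $D_i=D_{f_i}$, so that $D_i\ge0$ and $\frac1n\sum_iD_i=D_f$.

\begin{definition}
Fix $R>0$ and $0\le r\le R$. Positive weights $\lambda_1,\dots,\lambda_n$ are
\emph{valid at} $w$ if
\[
 D_i(w+h,w)\le\lambda_i\max\{\|h\|,r\}^2\qquad\text{for all $i$ and all }\|h\|\le R .
\]
\end{definition}

\begin{lemma}\label{lem:probe}
Let $r=2^{-J}R$ and $r_j=2^jr$. Draw $\xi_1,\dots,\xi_p$ independently and
uniformly from $\{-1,1\}^d$, and set
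\[
 \lambda_i=L_f+\frac{90}{p}\sum_{j=0}^J\sum_{k=1}^p\frac{D_i(w+2r_j\xi_k,\,w)}{r_j^2}.
\]
These weights cost $n(1+p(J+1))$ IFO calls and always satisfy
$\frac1n\sum_i\lambda_i\le200(J+1)dL_f$. They are valid at $w$ with probability
at least $1-n(J+1)e^{-p/100}$.
\end{lemma}

\begin{proof}
The bound on the average follows from $D_f(w+2r_j\xi_k,w)\le2L_fr_j^2d$.

Fix $i$ and $j$, and let $\phi(h)=D_i(w+h,w)$, a nonnegative convex function.
Let $h_0$ maximize $\phi$ on $\Ball(0,r_j)$ and put $a=\phi'(h_0)$. Whenever
$\ip{a}{\xi}\ge\|a\|/2$, convexity gives
\[
 \phi(2r_j\xi)\ge\phi(h_0)+\ip{a}{2r_j\xi-h_0}\ge\phi(h_0).
\]
The variable $\ip a\xi$ is symmetric, with second moment $\|a\|^2$ and fourth
moment at most $3\|a\|^4$. By the Paley--Zygmund inequality the event above has
probability at least $\frac12\cdot\frac13(\frac34)^2=\frac3{32}$. By Chernoff's
bound it occurs for at least $3p/64$ of the $\xi_k$, except with probability
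$e^{-3p/256}\le e^{-p/100}$. In that case
$\lambda_i\ge\frac{270}{64}\phi(h_0)/r_j^2$, so that $\phi\le\lambda_ir_j^2/4$
on $\Ball(0,r_j)$. Take a union bound over $i$ and $j$. For $\|h\|\le R$, the
smallest $r_j\ge\|h\|$ is at most $2\max\{\|h\|,r\}$, which proves validity.
\end{proof}

Valid weights do not bound the Lipschitz constant of $f_i'$ near $w$. They
nevertheless give the variance bound used by accelerated methods.

\begin{lemma}\label{lem:variance}
Let the weights be valid at $w$, with $\frac1n\sum_i\lambda_i\le\bar\lambda$,
and let $\|x-w\|\le R/2$. Draw $i$ with probability
$\pi_i=\lambda_i/\sum_j\lambda_j$ and put
\[
 \hat g=f'(w)+\frac{f_i'(x)-f_i'(w)}{n\pi_i}.
\]
Then $\E\hat g=f'(x)$ and
$\E\|\hat g-f'(x)\|^2\le4\bar\lambda\,\big(D_f(w,x)+\bar\lambda r^2\big)$.
\end{lemma}

\begin{proof}
Unbiasedness is clear. Let $\Delta_i=f_i'(x)-f_i'(w)$. The tangent to
$h\mapsto D_i(w+h,w)$ at $h=x-w$ gives
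\begin{equation}\label{eq:tangent}
 D_i(w+h,w)\ge D_i(x,w)+\ip{\Delta_i}{h-(x-w)}=\ip{\Delta_i}{h}-D_i(w,x).
\end{equation}
Taking $h$ of length $R$ along $\Delta_i$ in the middle expression shows that
$\lambda_iR^2\ge\|\Delta_i\|R/2$. Hence $h=\Delta_i/(2\lambda_i)$ has norm at
most $R$. With this $h$, validity and \eqref{eq:tangent} yield
\[
 \frac{\|\Delta_i\|^2}{4\lambda_i}+\lambda_ir^2\ge\frac{\|\Delta_i\|^2}{2\lambda_i}-D_i(w,x),
 \quad\text{that is,}\quad
 \frac{\|\Delta_i\|^2}{\lambda_i}\le4\big(D_i(w,x)+\lambda_ir^2\big).
\]
The variance is at most
$\sum_i\|\Delta_i\|^2/(n^2\pi_i)\le\frac{\bar\lambda}n\sum_i\|\Delta_i\|^2/\lambda_i$,
and the claim follows.
\end{proof}

Theorem~\ref{thm:upper} follows by recomputing the weights at each snapshot of
an accelerated variance-reduced method. The calculation is in
Appendix~\ref{app:upper}.

\subsection{Construction of a chain behind a wall}\label{sec:construction}

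We need a smooth substitute for the maximum of two functions that agrees
\emph{exactly} with the first wherever the first is larger. Define
\[
 \smax(A,B)=\max_{0\le\rho\le1}\big[(1-\rho)A+(\rho-\rho^2/2)B\big].
\]

\begin{lemma}\label{lem:smax}
Let $A,B$ be nonnegative differentiable convex functions, and let $Q$ be a
positive semidefinite quadratic form such that $D_A(x+h,x)$ and $D_B(x+h,x)$ are
at most $Q(h)/2$ for all $x,h$. Then $G=\smax(A,B)$ has the following
properties.
\begin{enumerate}
\item[(a)] $G$ is convex and differentiable, and $D_G(x+h,x)\le9Q(h)/2$.
\item[(b)] $G(x)$ and $G'(x)$ are determined by the values and gradients of $A$
and $B$ at $x$, and $\|G'(x)\|\le\max\{\|A'(x)\|,\|B'(x)\|\}$.
\item[(c)] If $B(x)\le A(x)$, then $G(x)=A(x)$ and $G'(x)=A'(x)$.
\item[(d)] $G\ge B/2$, with equality wherever $A=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
$G$ is a maximum of convex functions, and (d) follows by taking $\rho=1$. Fix
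$x$, let $\psi_x(\rho)$ be the bracket evaluated at $x$, and let
$M=\max\{A(x),B(x)\}$. Put $\rho_0=0$ if $B(x)\le A(x)$, and
$\rho_0=1-A(x)/B(x)$ otherwise. Then
\begin{equation}\label{eq:concave}
 \psi_x(\rho)\le\psi_x(\rho_0)-\tfrac M2(\rho-\rho_0)^2\qquad(0\le\rho\le1).
\end{equation}
In the second case this is an equality. In the first case it holds because
$\psi_x(\rho)-\psi_x(0)=-\rho(A-B)-\rho^2B/2\le-\rho^2A/2$. Therefore
$G(x)=\psi_x(\rho_0)$, and
\[
 g=(1-\rho_0)A'(x)+(\rho_0-\rho_0^2/2)B'(x)
\]
is a subgradient of $G$ at $x$.

Since $0\le A(x+sh)\le A(x)+s\ip{A'(x)}h+s^2Q(h)/2$ for all real $s$, we have
$|\ip{A'(x)}h|\le\sqrt{2MQ(h)}$, and likewise for $B$. The coefficients $1-\rho$
and $\rho-\rho^2/2$ are nonnegative, sum to at most one, and are $1$-Lipschitz
in $\rho$. Together with \eqref{eq:concave} this gives
\begin{align*}
 \psi_{x+h}(\rho)&\le G(x)+\ip gh+\tfrac12Q(h)
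   +2|\rho-\rho_0|\sqrt{2MQ(h)}-\tfrac M2(\rho-\rho_0)^2\\
 &\le G(x)+\ip gh+\tfrac92Q(h).
\end{align*}
Maximizing over $\rho$ proves (a), with $G'(x)=g$. The formula for $g$ gives (b)
and (c).
\end{proof}

The instance has three parameters: a chain length $T\ge16$ divisible by $4$, a
link curvature $\Lambda>0$, and a bound $\bar m\ge1$ on the number of terms that
carry any one link. We put $\omega=\max\{2T,\sqrt\Lambda\}$ and require
\begin{equation}\label{eq:conditions}
 T\bar m\le n/2,\qquad \Lambda\bar m\le n,\qquad 80\,\omega^2\log n\le d .
\end{equation}

Let $v_1,\dots,v_T$ be a uniformly random orthonormal family in $\R^d$. For
$0\le k\le T$ define
\[
 W_k=\conv\big(\Ball(0,\omega)\cup\{\pm2\omega^2v_t:t\le k\}\big),\qquad
 A_k(x)=H_\omega\big(\dist(x,W_k)\big).
\]
We write $W=W_T$ and call $A=A_T$ the \emph{wall}. If $\sigma_k$ is the support
function of $W_k$, then
$A_k(x)=\max_{\|y\|\le\omega}[\ip yx-\sigma_k(y)-\|y\|^2/2]$. So $A_k$ is the
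conjugate of a $1$-strongly convex function, and it is convex, $1$-smooth and
$\omega$-Lipschitz.

Given fixed numbers $\alpha_t\in(0,\frac12]$, the \emph{links} are
$B_t(x)=\Lambda H_{\alpha_t}(u_t(x))$, where
\[
 u_1(x)=3T-\ip{v_1}x,\qquad u_t(x)=\ip{v_{t-1}-v_t}{x}-1\quad(2\le t\le T).
\]
Note that
\begin{equation}\label{eq:coords}
 \ip{v_t}{x}=3T-(t-1)-\sum_{s\le t}u_s(x).
\end{equation}
Finally, fix integers $m_t\in[1,\bar m]$. Independently of the $v_t$, draw
uniformly random disjoint sets $O_1,\dots,O_T\subset\{1,\dots,n\}$ with
$|O_t|=m_t$, and define
\begin{equation}\label{eq:G}
 G_i=\smax(A,B_t)\ \text{ if }i\in O_t,\qquad
 G_i=A\ \text{ if $i$ lies in no }O_t .
\end{equation}

\begin{proposition}\label{prop:smooth}
Each $G_i$ is convex, nonnegative and $(9+18\Lambda)$-smooth. The average
$\bar G=\frac1n\sum_iG_i$ is $45$-smooth.
\end{proposition}

\begin{proof}
Let $b_t=v_{t-1}-v_t$, with $v_0=0$. Lemma~\ref{lem:smax} applies with
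$Q(h)=\|h\|^2+\Lambda\ip{b_t}h^2$, and $\|b_t\|^2\le2$ gives the first claim.
Since $\sum_t\ip{b_t}h^2\le4\|h\|^2$, the average is
$9(1+4\Lambda\bar m/n)$-smooth. Now use \eqref{eq:conditions}.
\end{proof}

\subsection{Discovering the links one at a time}

Let $\Pi_k$ be the orthogonal projection onto $\{v_1,\dots,v_k\}^\perp$.

\begin{definition}
A point $x$ is \emph{$k$-generic} if $|\ip{v_t}x|\le\|\Pi_kx\|/(2\omega)$ for
all $t>k$.
\end{definition}

At such a point the wall reveals nothing about $v_{k+1},\dots,v_T$, and it
covers every link after the next one.

\begin{lemma}\label{lem:hide}
If $x$ is $k$-generic, then $A$ and $A_k$ have the same value and gradient at
$x$, and $B_t(x)\le A(x)$ for all $t\ge k+2$.
\end{lemma}

\begin{proof}
Let $y$ be the projection of $x$ onto $W_k$, and let $e=x-y$. The reflection
through $\mathrm{span}(v_1,\dots,v_k,x)$ preserves $W_k$ and $x$, so it fixes
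$y$. Thus $\Pi_ke$ is a multiple of $\Pi_kx$, and $e$ is $k$-generic as well.
For $t>k$ it follows that
\[
 2\omega^2|\ip{v_t}e|\le\omega\|e\|\le\sigma_k(e).
\]
Hence $\sigma_T(e)=\sigma_k(e)=\ip ey$, which means that $y$ is also the
projection of $x$ onto $W$. The value and gradient of $A$ and $A_k$ depend only
on the residual $e$, so the first claim follows.

Every point of $\Pi_kW_k$ has norm at most $\omega$, so
$\|e\|\ge\|\Pi_kx\|-\omega$. For $t\ge k+2$ we get
$u_t(x)\le\|\Pi_kx\|/\omega-1\le\|e\|/\omega$. Since $H_\alpha(u)$ is
nondecreasing in $\alpha$ and $u$, and $\Lambda\le\omega^2$,
\[
 B_t(x)\le\omega^2H_1(\|e\|/\omega)=H_\omega(\|e\|)=A(x).\qedhere
\]
\end{proof}

The last display is the source of the factor $d$. It allows the link curvature
to be as large as $\omega^2$, which may be of order $d/\log n$.

Call $y$ a \emph{target} if $\|y\|\le3T^{3/2}$ and $\ip{v_t}y\ge T$ for all $t$.

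\begin{proposition}\label{prop:hard}
Let $\nu=\lfloor n/(16\bar m)\rfloor$ and $K_0=\nu T/4$, so that
$K_0\ge nT/(128\bar m)$. For any deterministic algorithm querying
$G_1,\dots,G_n$, with probability at least $1/2$, each of the first $K_0$ query
points is at distance more than $T^{3/2}/3$ from every target.
\end{proposition}

\begin{proof}
We first run the algorithm against an \emph{ideal oracle}, which keeps a counter
$k$ starting at $0$. On a query $(i,x)$, it first increases $k$ by one if
$i\in O_{k+1}$. It then answers with the value and gradient of $\smax(A_k,B_t)$
if $i\in O_t$ for some $t\le k$, and with those of $A_k$ otherwise. After the
update we have $i\notin O_{k+1}$, because the sets are disjoint. So
Lemmas~\ref{lem:smax} and~\ref{lem:hide} show that this answer is the true one
whenever $x$ is $k$-generic for the updated $k$.

\emph{All queries are generic.} Condition on the sets $O_t$. Answers given while
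the counter is at most $k$ involve only $v_1,\dots,v_k$. Hence these vectors
determine whether the updated counter equals $k$ at a given query, and if so
they determine the query point. Given these vectors, each $v_t$ with $t>k$ is
uniform on the unit sphere of a space of dimension $d-k\ge d/2$. A uniform unit
vector $v\in\R^D$ satisfies $\Pr[|\ip va|>s\|a\|]\le2e^{-Ds^2/2}$ for each fixed
$a$ \citep[Lemma~2.2]{Ball}. The probability that one of the first $K_0$ queries
is not generic for its updated counter is therefore at most
\[
 2K_0T\,e^{-d/(16\omega^2)}\le2n^3\cdot n^{-5}\le1/4 .
\]

\emph{The counter moves slowly.} Now condition on the $v_t$. Phase $k$ consists
of the queries submitted while the counter equals $k$. Call it short if it is
completed in at most $\nu$ queries. The sets $O_1,\dots,O_k$ determine whether
phase $k$ begins, and which indices the algorithm submits until it hits
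$O_{k+1}$. Given these sets, $O_{k+1}$ is a uniform subset of the at least $n/2$
remaining indices. So phase $k$ is short with probability at most
$2\nu\bar m/n\le1/8$. By Markov's inequality, with probability at least $3/4$,
fewer than $T/4$ of the phases $0,\dots,T/2-1$ are short. In that case the
counter needs more than $\nu T/4=K_0$ queries to reach $T/2$.

Thus, with probability at least $1/2$, the true and ideal runs coincide for
$K_0$ queries, and each query point $x$ is $k$-generic for some $k<T/2$. Suppose
that such a point satisfies $\|x-y\|\le T^{3/2}/3$ for a target $y$. Then
$\|x\|\le4T^{3/2}$, and for $t>T/2$ we have
$\ip{v_t}x\le\|x\|/(4T)\le\sqrt T\le T/4$. This gives
$\|x-y\|\ge\sqrt{T/2}\cdot3T/4>T^{3/2}/3$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:nest}

Multiplying all functions by a constant, we may assume that $L_f=50$, so that
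$\mu\le1$. We isolate the properties that allow an instance to be repeated at
smaller scales. Put $U=2n^2$.

\begin{definition}
A \emph{level} with smoothness $\beta$ and cost $K_0$ is a random tuple
$(G_1,\dots,G_n,\bar x)$ with the following properties.
\begin{enumerate}
\item[(i)] Each $G_i$ is convex, $\beta$-smooth and $U$-Lipschitz, with
$|G_i(0)|\le U$. The average $\bar G$ is $45$-smooth, and $\|\bar x\|\le U$.
\item[(ii)] Each $G_i$ is affine on $\Ball(\bar x,\frac14)$, and
$2\mu\bar x+\bar G'(\bar x)=0$.
\item[(iii)] For every deterministic algorithm querying the $G_i$, the first
$K_0$ query points avoid $\Ball(\bar x,\frac14)$ with probability at least
$1/2$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:nest}
If there is a level with smoothness $\beta\le L-3$ and cost $K_0$, then
$K^*(\epsilon)\ge cK_0\log(1/\epsilon)/\log(n\kappa_f)$ for
$\epsilon\le(n\kappa_f)^{-C}$. This holds even if each $f_i$ must be
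$\mu$-strongly convex.
\end{proposition}

\begin{proof}
\emph{Localizing a level.} Fix a smooth radial function $\chi:\R^d\to[0,1]$ that
equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. We can choose it with
$\|\chi'\|\le C_0$ and $\|\chi''\|_{\rm op}\le C_0$, where $C_0\ge1$ does not
depend on $d$. Let $R=4C_0U/\mu$ and $P_i(x)=\chi(x/R)\,G_i(x)$. This function
has a Lipschitz gradient. Since $|G_i|\le2UR$ on $\Ball(0,R)$, we have almost
everywhere
\begin{equation}\label{eq:cutoff}
 \|P_i''(x)-\chi(x/R)\,G_i''(x)\|_{\rm op}\le\frac{2C_0U}R+\frac{C_0\cdot2UR}{R^2}=\mu .
\end{equation}
Moreover $\Ball(\bar x,\frac14)\subset\Ball(0,R/2)$, where $P_i=G_i$.

\emph{Nesting.} Let $q=1/(4R)$ and $J=\lfloor\log(1/\epsilon)/\log(4R)\rfloor$.
As $\log(4R)=O(\log(n\kappa_f))$, the assumption on $\epsilon$ gives $J\ge1$.
Draw $J$ independent levels, marked by superscripts $j=0,\dots,J-1$. Set $y_0=0$
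and $y_{j+1}=y_j+q^j\bar x^j$, and define
\[
 f_i(x)=\mu\|x\|^2+\sum_{j=0}^{J-1}q^{2j}\,P_i^j\Big(\frac{x-y_j}{q^j}\Big).
\]
Let $\Ball_j=\Ball(y_j,q^jR)$. The rescaling in the $j$-th summand maps
$\Ball_j$ to $\Ball(0,R)$ and $\Ball_{j+1}$ to $\Ball(\bar x^j,\frac14)$. So the
balls are nested, and the $j$-th summand vanishes outside $\Ball_j$ and is
affine on $\Ball_{j+1}$. At almost every point, at most one summand therefore
has a nonzero Hessian. By \eqref{eq:cutoff}, almost everywhere,
\[
 \mu I\preceq f_i''\preceq(\beta+3\mu)I,\qquad f''\preceq(45+3\mu)I .
\]
The gradients are Lipschitz, so these bounds show that $f\in\calF$ and that each
$f_i$ is $\mu$-strongly convex.

Let $f^{[j]}$ be the sum built from the levels $0,\dots,j-1$ only. By (ii) and
induction on $j$, it equals $\mu\|x-y_j\|^2$ plus a constant on $\Ball_j$. Hence
$x^*_f=y_J$. Since $\|y_J\|\le R$ and $\epsilon\le q^J$, an output of relative
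error at most $\epsilon$ must lie in $\Ball_J$.

\emph{Counting queries.} Fix the random seed of an algorithm that makes $K$
calls. Regard its output as query $K+1$, and repeat that query forever. Let
$\tau_0=1$, and for $j\ge1$ let $\tau_j\le\infty$ be the index of the first
query in $\Ball_j$. The terms of $f$ and $f^{[j]}$ agree outside $\Ball_j$. So
$\tau_j$, and the run up to the choice of query $\tau_j$, depend only on the
levels before $j$.

Condition on those levels and suppose that $\tau_j<\infty$. From query $\tau_j$
on, the run on $f^{[j+1]}$ is a deterministic algorithm for level $j$, since
each answer can be computed from one query to that level at the rescaled point.
This run determines $\tau_{j+1}$. By (iii), the event
$\tau_{j+1}\ge\tau_j+K_0$ has probability at least $1/2$. It also holds when
$\tau_j=\infty$.

The expected number of these $J$ events that occur is at least $J/2$. So at
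least $J/4$ of them occur with probability at least $1/3$, and then
$\tau_J\ge1+JK_0/4$. If $K<JK_0/4$, the algorithm thus fails with probability at
least $1/3$. Averaging over the seed shows that it fails with this probability
on some fixed instance. Therefore $K^*(\epsilon)\ge JK_0/4$.
\end{proof}

It remains to exhibit a level. Let $T$ be the largest multiple of $4$ with
\begin{equation}\label{eq:T}
 T\le\frac{\min\{\Gamma,\sqrt d,n\}}{300\sqrt{\log n}} .
\end{equation}
Since $n\mu\Gamma^2=\Leff=50\min\{L/50,d,n\}$, we have
\begin{equation}\label{eq:Lambda}
 16\,n\mu T^2\le\frac{\min\{L/50,\,d,\,n\}}{100\log n}.
\end{equation}

\paragraph{Case $T\ge16$.}
Use the construction~\eqref{eq:G} with $m_t=\bar m=1$ and $\Lambda=16n\mu T^2$.
Conditions~\eqref{eq:conditions} follow from \eqref{eq:T} and \eqref{eq:Lambda},
and so does $\beta=9+18\Lambda\le L-3$. Put
\[
 a_t=3T+1-2t,\qquad \bar x=\sum_{t=1}^Ta_tv_t,\qquad
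 \alpha_t=\frac1{4T^2}\sum_{s\ge t}a_s .
\]
We have $T<a_t<3T$ and $\sum_ta_t=2T^2$. So $\alpha_t\in(0,\frac12]$ and
$\bar x$ is a target. Property (iii) then holds with $K_0\ge nT/128$, by
Proposition~\ref{prop:hard}. Property (i) follows from
Proposition~\ref{prop:smooth}, together with
$\|G_i'\|\le\max\{\omega,\Lambda\}\le n$, $0\le G_i(0)\le\Lambda T\le U$ and
$\|\bar x\|\le3T^{3/2}\le U$.

For (ii), note that $\sum_ta_t\le\frac14\cdot2\omega^2$, so
$\bar x\in\frac14W$. Also $\Ball(0,\frac14)\subset\frac14W$. Hence $A=0$ on
$\Ball(\bar x,\frac14)$, and there each $G_i$ equals $0$ or some $B_t/2$. Next,
$u_t(\bar x)=1$ for every $t$. So $u_t\ge1-\sqrt2/4>\alpha_t$ on this ball, and
$B_t$ is affine there. Finally, with $v_0=0$ and $\alpha_{T+1}=0$,
\[
 \bar G'(\bar x)=\frac\Lambda{2n}\sum_t\alpha_t(v_{t-1}-v_t)
 =-8\mu T^2\sum_t(\alpha_t-\alpha_{t+1})v_t=-2\mu\bar x .
\]

\paragraph{Case $T<16$.}
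Draw $i_0$ and $k$ independently and uniformly from $\{1,\dots,n\}$. Let
$\bar x=ke_1$, where $e_1$ is a fixed unit vector. Put
$G_{i_0}(x)=-2n\mu\ip{\bar x}x$ and $G_i=0$ for $i\ne i_0$. Properties (i) and
(ii) hold with $\beta=0$. Consider the first $K_0=\lfloor n/4\rfloor$ queries
that an algorithm makes when all answers are zero. They include the index $i_0$
with probability at most $1/4$, and they meet $\Ball(\bar x,\frac14)$ with
probability at most $1/4$. This proves (iii).

\medskip
In both cases $K_0\ge cn\big(1+\min\{\Gamma,\sqrt d,n\}/\sqrt{\log n}\big)$, and
Proposition~\ref{prop:nest} completes the proof of Theorem~\ref{thm:lower}.
\qed

\begin{remark}\label{rem:equal}
One may add to each $f_i$ the known function
$(\beta+\mu)H_1(\ip{e_1}x-R-i)$. These functions vanish on $\Ball_0$ and are
curved on non-overlapping slabs outside it. The minimizer, membership in $\calF$
and the lower bound are unaffected, and every $f_i$ now has smoothness constant
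exactly $\beta+3\mu$. Knowing the individual constants is therefore of no help.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:iid}}

Keep $L_f=50$ and define $T$ by~\eqref{eq:T}. As $\kappa_f\le n$, the minimum
there equals $\Gamma\le\sqrt n$, and the assumption on $\Gamma$ gives $T\ge16$.
Set
\[
 m=\lceil16\log n\rceil,\qquad\bar m=4m,\qquad
 \Lambda=24\,n\mu T^2/m,\qquad\alpha_t=\tfrac12 .
\]
Conditions~\eqref{eq:conditions} again follow from \eqref{eq:T} and
\eqref{eq:Lambda}; for the first one,
$T\bar m\le\frac{68}{300}\sqrt{n\log n}\le n/2$.

Given the $v_t$, consider the distribution that returns
$\frac\mu2\|x\|^2+\smax(A,B_t)$ with probability $2m/n$ for each $t$, and
$\frac\mu2\|x\|^2+A$ otherwise. The calculation in
Proposition~\ref{prop:smooth} shows that these functions are $L$-smooth and that
their mean is $L_f$-smooth. Draw $f_1,\dots,f_n$ independently, and let $O_t$ be
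the set of indices that receive link $t$. By Chernoff's bound, the event
\[
 \mathcal E=\{\,m\le|O_t|\le4m\text{ for all }t\,\}
\]
has probability at least $1-2Te^{-m/4}\ge0.9$. Conditionally on any sizes
allowed by $\mathcal E$, the $O_t$ are uniformly random disjoint sets. So
Propositions~\ref{prop:smooth} and~\ref{prop:hard} apply, and in particular
$f\in\calF$ on $\mathcal E$.

We claim that $x^*_f$ is a target on $\mathcal E$. The point
$\tilde x=3T\sum_tv_t$ lies in $W$, because $3T^2\le2\omega^2$, and it satisfies
$u_t(\tilde x)\le0$ for all $t$. By Lemma~\ref{lem:smax}(d),
\[
 \frac\mu2\|x^*_f\|^2+\frac{m\Lambda}{2n}\sum_tH_{1/2}\big(u_t(x^*_f)\big)
 \le f(x^*_f)\le f(\tilde x)=\frac92\mu T^3 .
\]
Hence $\|x^*_f\|\le3T^{3/2}$ and $\sum_tH_{1/2}(u_t(x^*_f))\le3T/8$. Since
$\max\{u,0\}\le2H_{1/2}(u)+\frac14$, the positive parts of the $u_t(x^*_f)$ sum
to at most $T$. Then \eqref{eq:coords} gives $\ip{v_t}{x^*_f}\ge T$, as claimed.

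For small enough $c$, the bound on $K$ implies $K<nT/(128\bar m)\le K_0$. Fix
the seed and regard the output as query $K+1$. By Proposition~\ref{prop:hard},
conditionally on $\mathcal E$, we have
$\|x_K-x^*_f\|>T^{3/2}/3\ge\|x^*_f\|/9$ with probability at least $1/2$.
Averaging over the seed, we can fix a family $v_1,\dots,v_T$ for which this
event and $\mathcal E$ occur together with probability at least $0.45$. That
family defines the required distribution. \qed

\section{Discussion}

Convexity of the terms and smoothness of their average are enough for
accelerated variance reduction, at the cost of a factor $d$ in the condition
number. The same geometric fact produces this factor in both bounds. A random
probe must have length $r\sqrt d$ to advance by $r$ in an unknown direction.
Such a probe detects every sharply curved term, which gives the algorithm. It
cannot tell curvature $d$ in one hidden direction from curvature $1$ in all
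directions, which gives the lower bound.

Three questions are not settled here.
\begin{enumerate}
\item Our bounds match only for $\Gamma\le\min\{\sqrt d,n\}$. Some restriction
is necessary, since cutting-plane methods need only $O(d)$ passes per digit
\citep{NY}. We do not determine the complexity outside this range.
\item The bounds differ by logarithmic factors, and Theorem~\ref{thm:iid} has no
factor $\log(1/\epsilon)$. Can these gaps be closed?
\item The wall depends on all $d$ coordinates. Is the factor $d$ still necessary
when each loss depends on $x$ through a single inner product?
\end{enumerate}

\appendix

\section{Accelerated variance reduction with measured weights}\label{app:upper}

This appendix proves Theorem~\ref{thm:upper}. The iteration has the form used by
\citet{MiG}, and the cancellation of its variance is due to \citet{Katyusha}. We
give the full argument because the smoothness assumptions of those papers are
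replaced here by Lemma~\ref{lem:variance}. Write $x^*=x^*_f$ and
$\delta(x)=f(x)-f(x^*)$.

\subsection{The algorithm}

The method runs in stages. A stage starts from a point $y$ and computes
$\gamma=\|f'(y)\|$. If $\gamma=0$, it returns $y$. Otherwise it sets
$\mathcal X=\Ball(y,\gamma/\mu)$, which contains $x^*$, and $R=4\gamma/\mu$. Any
two points of $\mathcal X$ are within distance $R/2$. The weights at a point are
obtained in one of two ways, at a cost of $N$ calls that includes evaluating $f$
and $f'$ there.

\begin{itemize}
\item If $\Leff=\min\{L,nL_f\}$, take $\lambda_i=\bar\lambda=\Leff$, $r=0$ and
$N=n$. These weights are valid everywhere, because $f_i$ is $L$-smooth and
$D_i\le nD_f$.
\item Otherwise $\Leff=dL_f$ and $d<n$. Use Lemma~\ref{lem:probe} with fresh
random vectors, and put $\bar\lambda=200(J+1)dL_f$, $r=2^{-J}R$ and
$N=n(1+p(J+1))$. Here $J$, and then $p$, are the least positive integers with
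\begin{equation}\label{eq:Jp}
 4^J\ge256\,\kappa_f\,(\bar\lambda/\mu)^{3/2},\qquad
 33\sqrt{\bar\lambda/\mu}\;n(J+1)\,e^{-p/100}\le\tfrac14 .
\end{equation}
Both are $O(\log(n\kappa_f))$.
\end{itemize}

In either case $\bar\lambda\ge L_f$. Set
\[
 \theta=\min\Big\{\frac12,\sqrt{\frac{N\mu}{\bar\lambda}}\Big\},\qquad
 \eta=\frac1{8\theta\bar\lambda},\qquad
 M=\Big\lceil\frac{8\theta^2\bar\lambda}\mu\Big\rceil,\qquad
 S=\Big\lceil\frac{16}\theta\Big\rceil .
\]
Note that $1/\theta\le2\sqrt{\bar\lambda/\mu}$, and so
$S\le33\sqrt{\bar\lambda/\mu}$.

The stage starts with $w_0=z_0=y$ and runs $S$ epochs. Epoch $s=0,\dots,S-1$
computes weights at the snapshot $w=w_s$. For $t=0,\dots,M-1$ it then performs
\[
 x_t=(1-\theta)w+\theta z_t,\qquad
 z_{t+1}=\mathrm{Proj}_{\mathcal X}(z_t-\eta\hat g_t),
\]
where $\hat g_t$ is the estimate of $f'(x_t)$ from Lemma~\ref{lem:variance}.
With $x_M=(1-\theta)w+\theta z_M$, the next snapshot is
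$w_{s+1}=\frac1M\sum_{t=1}^Mx_t$, and the next epoch starts from $z_M$. All
these points lie in $\mathcal X$. The stage returns the point $y^+$ with the
smallest value of $f$ among $w_0,\dots,w_S$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:step}
If the weights are valid at $w$ and have average at most $\bar\lambda$, then,
conditionally on the past,
\[
 \E\,\delta(x_{t+1})\le(1-\theta)\delta(w)
 +4\theta^2\bar\lambda\big(\|z_t-x^*\|^2-\E\|z_{t+1}-x^*\|^2\big)+\tfrac12\bar\lambda r^2 .
\]
\end{lemma}

\begin{proof}
Let $e=z_{t+1}-z_t$, so that $x_{t+1}-x_t=\theta e$. Smoothness of $f$, Young's
inequality and the optimality condition of the projection give, respectively,
\begin{align*}
 f(x_{t+1})&\le f(x_t)+\theta\ip{f'(x_t)}e+\tfrac12L_f\theta^2\|e\|^2,\\
 \ip{f'(x_t)-\hat g_t}{e}&\le\eta\|\hat g_t-f'(x_t)\|^2+\tfrac1{4\eta}\|e\|^2,\\
 \ip{\hat g_t}{e}&\le\ip{\hat g_t}{x^*-z_t}
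   +\tfrac1{2\eta}\big(\|z_t-x^*\|^2-\|z_{t+1}-x^*\|^2-\|e\|^2\big).
\end{align*}
When these are combined, the coefficient of $\|e\|^2$ is
$\theta^2(L_f/2-2\bar\lambda)\le0$. Taking expectations and applying
Lemma~\ref{lem:variance}, we get
\begin{align*}
 \E f(x_{t+1})\le{}&f(x_t)+\theta\ip{f'(x_t)}{x^*-z_t}
   +\tfrac12D_f(w,x_t)+\tfrac12\bar\lambda r^2\\
 &+4\theta^2\bar\lambda\big(\|z_t-x^*\|^2-\E\|z_{t+1}-x^*\|^2\big).
\end{align*}
Since $\theta(x^*-z_t)=\theta(x^*-x_t)+(1-\theta)(w-x_t)$, convexity gives
\[
 f(x_t)+\theta\ip{f'(x_t)}{x^*-z_t}\le\theta f(x^*)+(1-\theta)\big(f(w)-D_f(w,x_t)\big).
\]
As $\theta\le\frac12$, the total coefficient of $D_f(w,x_t)$ is nonpositive.
\end{proof}

\begin{proposition}\label{prop:stage}
A stage uses $O(N+\sqrt{N\bar\lambda/\mu})$ calls and satisfies
$\E\,\delta(y^+)\le\delta(y)/2$.
\end{proposition}

\begin{proof}
The number of calls is $O(S(N+M))=O(N/\theta+\theta\bar\lambda/\mu)$, which
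gives the first claim.

For the second, consider a modified run in which any invalid weights are
replaced by valid ones of average at most $\bar\lambda$. Such weights exist,
since Lemma~\ref{lem:probe} produces them with positive probability. By
\eqref{eq:Jp}, the actual and modified runs coincide with probability at least
$3/4$.

In the modified run, average Lemma~\ref{lem:step} over an epoch, use convexity
of $\delta$, and sum over the epochs. The distances telescope, with coefficient
$4\theta^2\bar\lambda/M\le\mu/2$. Therefore
\[
 \theta\sum_{s=1}^S\E\,\delta(w_s)\le\delta(y)+\frac\mu2\|y-x^*\|^2+\frac S2\bar\lambda r^2
 \le2\delta(y)+\frac S2\bar\lambda r^2,
\]
and so $\E\min_s\delta(w_s)\le\delta(y)/8+\bar\lambda r^2/(2\theta)$. If $r>0$,
the inequality $\gamma^2\le2L_f\delta(y)$ and \eqref{eq:Jp} give
\[
 \frac{\bar\lambda r^2}{2\theta}
 \le\Big(\frac{\bar\lambda}\mu\Big)^{3/2}\cdot32\,\kappa_f\,4^{-J}\,\delta(y)\le\frac{\delta(y)}8 .
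\]
Thus the modified run has expected error at most $\delta(y)/4$. The actual run
always has $\delta(y^+)\le\delta(y)$, so the event that the two runs differ
contributes at most another $\delta(y)/4$.
\end{proof}

Start from $y=0$, where $\delta(0)\le\frac{L_f}2\|x^*\|^2$, and run
$k=\lceil\log_2(4\kappa_f/\epsilon^2)\rceil$ stages. The output satisfies
$\E\|x_K-x^*\|^2\le2^{-k}\kappa_f\|x^*\|^2\le\epsilon^2\|x^*\|^2/4$, and
Markov's inequality gives success with probability at least $3/4$. Finally,
$N=O(n\log^2(n\kappa_f))$ and $\bar\lambda=O(\Leff\log(n\kappa_f))$, so each
stage costs $O(n(1+\Gamma)\log^2(n\kappa_f))$ calls. This proves
Theorem~\ref{thm:upper}. \qed

\end{document}
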